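\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\be}{{\bf e}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\tol}{\mathit{tol}}

\title{Two-Phase Convergence of the Semi-Randomized Augmented Kaczmarz Method with Simple Random Sampling for Inconsistent Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An accelerated greedy randomized augmented Kaczmarz (AGRAK) method and its version with simple random sampling were introduced in [{\sc S. Li and G. Wu}, arXiv:2310.14175] for inconsistent linear systems. However, their convergence theorems discard a term on the grounds that $\|A\|_F^2\gg1$, and the stated error reduction per step never exceeds about $1/(2\|A\|_F^2+m)$, however well conditioned $A$ is. We analyze the same iterations with every term retained. First, under explicit conditions, we prove linear convergence with factor $1-\kappa/(\|A\|_F^2+m)$, where $\kappa$ approaches one as the scale of the data and the sample size grow. Second, we show that this slow phase is preceded by a fast one, whose factor approaches $1-\lambda_{\min}(A^HA)/\|A\|_F^2$ or is smaller. A rescaling that depends only on the tolerance then gives an iteration bound for every system and every sample size. It can be smaller than the iteration count of the randomized extended Kaczmarz method by an arbitrarily large factor. Third, we show that the onset and the rate of the slow phase are sharp up to constants, and that AGRAK can diverge on $4\times3$ systems of arbitrarily large Frobenius norm.
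\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{\sc Augmented Kaczmarz Method}{\sc Two-Phase Convergence}

\section{Introduction}
We study the possibly inconsistent linear system
\begin{equation}\label{sys}
A\bx=\bb,\qquad A\in\mathbb C^{m\times n},\quad \bb\in\mathbb C^m,
\end{equation}
where all rows and columns of $A$ are nonzero and the rank is arbitrary. The target is $\bx_\star=A^\dagger\bb$. Write $F=\|A\|_F^2$, $D=F+m$, and let $\lambda$ be the smallest nonzero eigenvalue of $A^HA$.

For consistent systems, Strohmer and Vershynin \cite{SV} proved that the randomized Kaczmarz (RK) method converges in mean square with factor $1-\lambda/F$. Greedy selection rules were analyzed in \cite{GRK,GMMN,Nutini}. De Loera, Haddock and Needell \cite{SKM} proposed to choose greedily within a uniform sample of the rows; see also Haddock and Ma \cite{HM} and Jiang, Wu and Jiang \cite{JWJ}.

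For inconsistent systems, such methods only reach a neighborhood of $\bx_\star$ \cite{HN,Needell}. The randomized extended Kaczmarz (REK) method of Zouzias and Freris \cite{ZF} adds column projections, and Du \cite{Du} showed that it retains the factor $1-\lambda/F$ asymptotically. Greedy and sampled extended methods appear in \cite{PP,XYZ,ZXL}. In these methods the column iteration is independent of the row iteration, so the two can be analyzed in turn.

Bai and Wu \cite{GRAK} coupled the two iterations in the greedy randomized augmented Kaczmarz (GRAK) method; see also \cite{RGRAK}. Li and Wu \cite{LW} added an RK step after each column projection, and obtained the AGRAK method and a version with simple random sampling. The factor they state is $1-\eta/\gamma$, where $\eta\le1$ and $\gamma\approx2F+m$. However, their argument omits a term of relative size up to $1/F$, which is more than the claimed gain. The other work closest to ours is that of Jarman, Mankovich and Moorman \cite{JMM}. They observed that REK is a limit of randomized projection methods for the augmented system in weighted norms, which amounts to rescaling the data. Their guaranteed gain per step is at most $1/D$ for the rescaled matrix, and vanishes in this limit.

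In this paper we leave the iterations of \cite{LW} unchanged and improve their convergence theorems. There are three contributions. First, Theorem \ref{slow} gives the factor $1-\kappa/D$ under explicit conditions, with no term omitted. For AGRAK on suitably scaled data, this is nearly twice the gain stated in \cite{LW}. Second, Theorem \ref{fast}, our main result, shows that the gain is larger by a further factor of order $\lambda$ until an explicit error level is reached. Corollary \ref{cor} turns this into an iteration bound with no assumption on $A$, $\bb$ or the sample size. For large samples this bound is about a quarter of the best that any scaling can extract from the factors in \cite{GRAK,LW}, or less, and it can be arbitrarily smaller than the iteration count of REK. Third, Theorem \ref{sharp} shows that the slow phase does occur, and Theorem \ref{div} shows that $F\gg1$ does not imply convergence of AGRAK. Thus the hypothesis of \cite{LW} has to be replaced.

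Section 2 recalls the method and the earlier bounds. Section 3 proves the convergence results, Section 4 establishes their limits, and Section 5 concludes.

We use the following notation. The $i$th row and $j$th column of $A$ are $A^{(i)}$ and $A_{(j)}$, and $\by^{(i)}$ is the $i$th entry of $\by$. The norm $\|\cdot\|$ is Euclidean, $\be_i$ is a coordinate vector, and $\lambda_{\min}$ is the smallest nonzero eigenvalue. We put $d_i=\|A^{(i)}\|^2$ and $d=1+\min_id_i$. The components of $\by\in\mathbb C^m$ in the range $\cR(A)$ and in $\cR(A)^\perp$ are $\by_\cR$ and $\by_\perp$, and $\bz_\star=\bb_\perp$. Finally, $\E_k$ is the expectation conditioned on the first $k$ iterations, $t_+=\max\{t,0\}$, and a maximum over the empty set is zero.

\section{The semi-randomized augmented Kaczmarz method and the earlier bounds}
The pair $(\bz_\star,\bx_\star)$ solves the augmented system $\bz+A\bx=\bb$, $A^H\bz={\bf 0}$. The squared distances from $(\bz_k,\bx_k)$ to its $m+n$ hyperplanes, which we call scores, are
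\[
h_i=\frac{|\bz_k^{(i)}+A^{(i)}\bx_k-\bb^{(i)}|^2}{1+d_i}\quad(i\le m),\qquad
h_{m+j}=\frac{|A_{(j)}^H\bz_k|^2}{\|A_{(j)}\|^2}\quad(j\le n).
\]

\begin{algorithm}\label{alg}
{\bf The semi-randomized augmented Kaczmarz method with simple random sampling} {\rm\cite{LW}}\\
{\bf Input:} $A$, $\bb$, $\bx_0\in\cR(A^H)$, $\bz_0\in\mathbb C^m$, and a sample size $1\le s\le m+n$.\\
{\bf 1.} for $k=0,1,\ldots$ do\\
{\bf 2.} Draw a uniform $s$-element subset $\Omega$ of $\{1,\ldots,m+n\}$. Choose $t\in\Omega$ with the largest score, breaking ties by any fixed rule.\\
{\bf 3.} (Row step) If $t=i\le m$, put $\xi=(\bz_k^{(i)}+A^{(i)}\bx_k-\bb^{(i)})/(1+d_i)$ and
\[
\bz_{k+1}=\bz_k-\xi\be_i,\qquad \bx_{k+1}=\bx_k-\xi(A^{(i)})^H.
\]
{\bf 4.} (Column step) If $t=m+j$, draw $i$ with probability $d_i/F$ and put
\[
\bz_{k+1}=\bz_k-\frac{A_{(j)}^H\bz_k}{\|A_{(j)}\|^2}A_{(j)},\qquad
\bx_{k+1}=\bx_k-\frac{\bz_{k+1}^{(i)}+A^{(i)}\bx_k-\bb^{(i)}}{d_i}(A^{(i)})^H.
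\]
{\bf 5.} end for
\end{algorithm}

We write $q=s/(m+n)$ for the sampling ratio. AGRAK is the case $q=1$, $\bx_0={\bf 0}$, $\bz_0=\bb$. The earlier bounds involve
\[
\eta=\min\Big\{1,\Big(\sqrt{\lambda+\tfrac14}-\tfrac12\Big)^2\Big\},\qquad
\gamma=2F+m-\min\Big\{d,\min_j\|A_{(j)}\|^2\Big\}.
\]
Bai and Wu \cite{GRAK} proved that each GRAK step after the first reduces $\E(\|\bx_k-\bx_\star\|^2+\|\bz_k-\bz_\star\|^2)$ by the factor $1-\frac12\big(\frac\eta\gamma+\frac\eta{2F+m}\big)$. For $F\gg1$, Section 3 of \cite{LW} (we refer to the arXiv version) states the factor $1-\eta/\gamma$ for row steps of AGRAK, and an approximate bound for column steps. For $q<1$ the factors contain further unquantified perturbations.

Note that $\eta\le\min\{1,\lambda/2\}$ and $\gamma\ge2F+m-d\ge(2-1/m)F$. Hence
\begin{equation}\label{old}
\frac\gamma\eta\ \ge\ \Big(2-\frac1m\Big)\max\{\lambda,2\}\,\frac F\lambda .
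\end{equation}
So these factors require at least $(4-2/m)F/\lambda$ steps per unit of logarithmic accuracy, to leading order. Coming close to this number requires scaling $A$ so that $\lambda\approx2$, which is Bj\"orck's scaling of the augmented system \cite{Bj} and needs knowledge of $\lambda$.

\section{The convergence results}
The difficulty is that row steps move $\bz_k-\bz_\star$ out of $\cR(A)$. Column projections cannot reduce the resulting component, and the added RK step feeds it into $\bx_k$. We therefore follow it separately. The effect of sampling is measured by
\[
K_r=\Big\lfloor\frac F{\max_id_i}\Big\rfloor,\quad
K_c=\Big\lfloor\frac F{\max_j\|A_{(j)}\|^2}\Big\rfloor,\quad
\theta_r=1-(1-q)^{K_r},\quad \theta_c=1-(1-q)^{K_c},
\]
and $\theta=\min\{\theta_r,\theta_c\}$. These numbers do not change when $A$ is multiplied by a constant, and $\theta=1$ for AGRAK.

\subsection{Estimates for a single iteration}
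The next lemma takes the place of the law of large numbers used in \cite{JWJ,LW}.

\begin{lemma}\label{samp}
Let $I\subseteq\{1,\ldots,m+n\}$, let $K$ be a positive integer, and let $0\le w_t\le1/K$ with $\sum_{t\in I}w_t=1$. Given $h_t\ge0$, put
\[
H=\sum_{t\in I}w_th_t,\qquad g_I=\max_{t\in\Omega\cap I}h_t,\qquad \theta_K=1-(1-q)^K.
\]
{\rm(i)} There is a function $\Theta\in[0,1]$ of $\Omega\setminus I$ with $\E\Theta\ge\theta_K$ and $\E[g_I\mid\Omega\setminus I]\ge\Theta H$. In particular, $\E g_I\ge\theta_KH$.\\
{\rm(ii)} If $\omega>0$ and $1-\theta_K\le e^{-1-1/\omega}$, then
\[
\E[\omega g_I-(H-g_I)_+]\ge\big((1+\omega)\theta_K-1\big)H.
\]
\end{lemma}

\begin{proof}
The sample misses a fixed set of size $l$ with probability $\prod_{j<l}(1-\frac s{m+n-j})_+\le(1-q)^l$. Let $S_y=\{t\in I:h_t>y\}$ and $w(y)=\sum_{t\in S_y}w_t$. Then $|S_y|\ge Kw(y)$ and $\int_0^\infty w(y)\,dy=H$.

(i) Given $\Omega\setminus I$, the set $\Omega\cap I$ is uniform among the subsets of $I$ of its size. Let $p(l)$ be the conditional probability that it meets a fixed $l$-element subset of $I$. The increment $p(l+1)-p(l)$ is the probability of containing one given index and avoiding $l$ others. So $p$ is nondecreasing and concave, with $p(0)=0$. Since $K\le|I|$, we have
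\[
p(|S_y|)\ge p(K)\min\{1,|S_y|/K\}\ge p(K)w(y).
\]
Integrate over $y$ and take $\Theta=p(K)$.

(ii) If $q=1$, then $g_I\ge H$ and the claim is clear. Otherwise let $\nu=-K\ln(1-q)\ge1+1/\omega$, and put
\[
\psi(w)=1-e^{-\nu w}=w\varphi(w),\qquad \varphi(w)=\nu\int_0^1e^{-\nu wt}\,dt.
\]
Then $\Pr(g_I>y)\ge\psi(w(y))$. Both $\varphi$ and $w(\cdot)$ are nonincreasing, and $\int_H^\infty w\,dy=\int_0^H(1-w)\,dy$. Therefore
\[
\int_H^\infty\psi(w)\,dy\ge\varphi(w(H))\int_0^H(1-w)\,dy\ge\int_0^H(1-w)\varphi(w)\,dy,
\]
and
\begin{equation}\label{layer}
\E[\omega g_I+\min\{g_I,H\}]\ge\int_0^H\big[(1+\omega)\psi(w)+\omega(1-w)\varphi(w)\big]dy.
\end{equation}
For $0\le w\le1$, Chebyshev's integral inequality for oppositely monotone functions gives
\[
\theta_K-\psi(w)=(1-w)\nu\int_0^1e^{-\nu w(1-t)}e^{-\nu t}dt
\le\frac{(1-w)\varphi(w)}\nu\le\frac{\omega(1-w)\varphi(w)}{1+\omega}.
\]
So the integrand in \eqref{layer} is at least $(1+\omega)\theta_K$. Subtracting $H$ finishes the proof.
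\end{proof}

Next, fix an iteration $k$ and set
\[
\bv=\bx_k-\bx_\star\in\cR(A^H),\qquad \bu=\bz_k-\bz_\star,\qquad \br=\bu+A\bv=\bz_k+A\bx_k-\bb,
\]
\[
X=\|\bv\|^2,\quad Y=\|\bu_\cR\|^2,\quad Z=\|\bu_\perp\|^2,\quad U=Y+Z,\quad H=\|\br\|^2/D.
\]
A subscript $k$ is added when needed. Let $g$ be the selected score and $G=\E_kg$. The number $H$ is the mean of the row scores with weights $(1+d_i)/D$. These weights are at most $1/K_r$, because $K_r\le m$ and $K_rd_i\le F$. For the columns, Lemma \ref{samp}(i) with weights $\|A_{(j)}\|^2/F$ gives
\begin{equation}\label{GY}
G\ge\theta_c\|A^H\bu\|^2/F\ge\theta_c\lambda Y/F.
\end{equation}
We also use the norm $\|\cdot\|_\Omega$ on $\mathbb C^m$ defined by
\begin{equation}\label{norm}
\|\by\|_\Omega^2=\E\max_{i\in\Omega,\,i\le m}\frac{|\by^{(i)}|^2}{1+d_i}\ \le\ \frac qd\|\by\|^2,
\end{equation}
where the inequality holds because each index is sampled with probability $q$.

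Let $\Delta$ denote the change in one iteration. A row step is an orthogonal projection of $(\bu,\bv)$. It replaces $\bu$ by $\bu-\xi\be_i$, where $|\xi|^2=g/(1+d_i)$. Since $\|(\be_i)_\cR\|^2\le\min\{1,d_i/\lambda\}$, expanding the squares gives
\begin{equation}\label{row}
\begin{aligned}
\Delta(X+Y+Z)&=-g,&\Delta Y&\le2|\xi\bu_\cR^{(i)}|+g\min\{1/d,1/\lambda\},\\
\Delta X&\le-g+2|\xi\bu^{(i)}|,\quad&\Delta Z&\le2|\xi\bu_\perp^{(i)}|+g/d.
\end{aligned}
\end{equation}
In a column step, $\bu$ is replaced by its projection $\bu^+$ orthogonal to $A_{(j)}$, and $X$ changes by $(|(\bu^+)^{(i)}|^2-|A^{(i)}\bv|^2)/d_i$, as in \cite{Needell}. From now on we average over this index $i$, so that
\begin{equation}\label{col}
\Delta Y=-g,\qquad\Delta Z=0,\qquad\Delta X\le(\|\bu\|^2-\|A\bv\|^2)/F.
\end{equation}

\subsection{Linear convergence with no omitted term}
The idea is to give extra weight to $Y$, so that a column projection pays for the error created by the RK step after it. Define
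\begin{equation}\label{kappa}
\mu=\frac{qF}{d\,\theta_c\lambda},\qquad
\omega=\big(\sqrt{1+\mu}-\sqrt\mu\big)^2-\frac5{\theta_c\lambda},\qquad
\kappa=(1+\omega)\theta_r-1-\frac mF,
\end{equation}
and assume in this subsection that
\begin{equation}\label{H1}
\omega>0,\qquad 1-\theta_r\le e^{-1-1/\omega},\qquad\kappa>0.
\end{equation}
Then $\lambda>5$ and $\kappa<1$. Let $a=1-\sqrt{\mu/(1+\mu)}\in(0,1)$ and $W=X+(1+a)Y+Z$. Substitution shows that
\begin{equation}\label{aid}
a-\frac{a^2\mu}{1-a}=\big(\sqrt{1+\mu}-\sqrt\mu\big)^2=\omega+\frac5{\theta_c\lambda}.
\end{equation}

First, in a row step, \eqref{row} and the arithmetic-geometric mean inequality give
\begin{equation}\label{Wrow}
\Delta W\le-g+2a|\xi\bu_\cR^{(i)}|+\frac g\lambda
\le-ag+\frac{a^2}{1-a}\cdot\frac{|\bu_\cR^{(i)}|^2}{1+d_i}+\frac g\lambda .
\end{equation}

Second, consider a column step. Since $A\bv=\br_\cR-\bu_\cR$ and $\|\br\|^2=\|\br_\cR\|^2+Z$,
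\[
\|\bu\|^2-\|A\bv\|^2=Z+2\,{\rm Re}(\bu_\cR^H\br_\cR)-\|\br_\cR\|^2\le\|\br\|^2+Y/2.
\]
As $\|\br\|^2/F=(1+m/F)H$, it follows from \eqref{col} that
\begin{equation}\label{Wcol}
\Delta W\le-ag+(H-g)_++\frac mFH+\frac Y{2F}.
\end{equation}

By \eqref{GY} and \eqref{norm}, $\|\bu_\cR\|_\Omega^2\le\mu G$. Averaging \eqref{Wrow} and \eqref{Wcol} over the sample, we get
\begin{align*}
\E_k\Delta W&\le-\Big(a-\frac{a^2\mu}{1-a}-\frac1\lambda\Big)G+\E_k(H-g)_++\frac mFH+\frac Y{2F}\\
&\le-\E_k[\omega g-(H-g)_+]+\frac mFH-\frac{3Y}F\\
&\le-\kappa H-\frac{3Y}F\ \le\ -\frac\kappa D\big(\|\br\|^2+3Y\big).
\end{align*}
The second line uses \eqref{aid} and \eqref{GY}. The third uses Lemma \ref{samp}(ii) for the rows; this is allowed because $\omega g-(H-g)_+$ increases with $g$, and $g$ is at least the largest sampled row score. Finally,
\[
X\le\|A\bv\|^2/\lambda\le2(\|\br_\cR\|^2+Y)/\lambda\le\|\br_\cR\|^2+Y,
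\]
so $W\le\|\br\|^2+3Y$. This proves the following theorem.

\begin{theorem}\label{slow}
Assume \eqref{H1}. For all $\bx_0\in\cR(A^H)$ and $\bz_0\in\mathbb C^m$, Algorithm \ref{alg} satisfies $\E_kW_{k+1}\le(1-\kappa/D)W_k$. Consequently,
\[
\E\big(\|\bx_k-\bx_\star\|^2+\|\bz_k-\bz_\star\|^2\big)\le2\Big(1-\frac\kappa D\Big)^k\big(\|\bx_0-\bx_\star\|^2+\|\bz_0-\bz_\star\|^2\big).
\]
\end{theorem}

\begin{remark}\label{rem1}\rm
Replacing $(A,\bb)$ by $(\tau A,\tau\bb)$ does not change $\bx_\star$. As $\tau\to\infty$, we have $\omega\to1$ and $\kappa\to2\theta_r-1$. So if $q=1$ or $qK_r\ge2$, every matrix satisfies \eqref{H1} for all large $\tau$. The ratio of $\kappa/D$ to $\eta/\gamma$ then tends to a limit of at least $(2\theta_r-1)(2-1/m)$. Rescaling is not always needed. For the $5000\times1000$ Gaussian matrices of \cite{LW} with $q=0.01$, the typical values $F\approx5\cdot10^6$, $\lambda\approx1500$, $d\approx850$ and $\theta\approx1$ give $\kappa\approx0.67$.
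\end{remark}

\subsection{A fast phase for every sample size}
The slow rate comes from $Z$. With the usual choice $\bz_0=\bb$ we have $Z_0=0$, and we now show that $Z$ stays small while the rest of the error decays. Define
\[
\rho_r=\min_{\substack{\by\in\cR(A^H)\\ \|\by\|=1}}\|A\by\|_\Omega^2,\qquad
\rho_c=\min_{\substack{\by\in\cR(A)\\ \|\by\|=1}}\E\max_{j\ge1,\ m+j\in\Omega}\frac{|A_{(j)}^H\by|^2}{\|A_{(j)}\|^2}.
\]
These are the one-step gains of the selection rule on consistent systems, of the kind studied in \cite{GMMN,HM,Nutini}. Both are at most one, and Lemma \ref{samp}(i) gives $\rho_r\ge\theta_r\lambda/D$ and $\rho_c\ge\theta_c\lambda/F$. Put $\rho_0=\min\{\theta_r\lambda/D,\rho_c\}$. For a weight $0<\alpha\le1$, let
\begin{equation}\label{rho}
\Phi=X+\alpha Y,\qquad
\rho=\rho(\alpha)=\rho_c\,\frac{(1-\alpha)\rho_0+\alpha\rho_r}{\rho_c+\alpha\rho_r}.
\end{equation}
The number $\rho$ is a weighted mean of $(1-\alpha)\rho_0$ and $\rho_c$. Thus
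\begin{equation}\label{rhob}
(1-\alpha)\frac{\theta\lambda}D\le\rho(\alpha)\le\rho_c,\qquad\text{and also}\qquad
\frac1{\rho(1)}=\frac1{\rho_r}+\frac1{\rho_c}.
\end{equation}
Let $\beta=q/d+1/F$ and $\zeta=\beta/\rho+1/d$. We assume that
\begin{equation}\label{H2}
\bz_0\in\bb+\cR(A),\qquad 0<\delta\le\frac1{12},\qquad\zeta\le\frac{\alpha\delta^2}5,
\end{equation}
and we set
\begin{equation}\label{T}
\sigma=1-(1-6\delta)\rho,\qquad\varepsilon_\star=\frac{125\zeta^2}{\delta^3}<1,\qquad
T=\min\{k:\sigma^k\le\varepsilon_\star\}.
\end{equation}
The parameters $\alpha$ and $\delta$ belong to the analysis only.

First, we bound the progress of one iteration from below. Write $G=G^R+G^C$ for the contributions of row steps and column steps, let $\pi$ be the conditional probability of a column step, and put
\[
J=G^R+\pi\|\br\|^2/F,\qquad P=J+\alpha G^C\ge(1-\alpha)J+\alpha G.
\]
We claim that $J\ge\theta_rH$. Let $\hat g$ equal $g$ in a row step and $H$ in a column step, so that $J\ge\E_k\hat g$. Condition on the sampled columns. If one of them has score at least $H$, then $\hat g\ge H$. Otherwise $\hat g$ is at least the largest sampled row score. In both cases Lemma \ref{samp}(i) bounds the conditional mean of $\hat g$ below by $\Theta H$, and the claim follows.

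Now use $\br=A\bv+\bu$, $\theta_r/D\le\beta$, $G\ge\|\br\|_\Omega^2$ and \eqref{norm} to obtain
\[
\sqrt{\rho_0X}\le\sqrt J+\sqrt{\beta U},\qquad
\sqrt{\rho_rX}\le\sqrt G+\sqrt{\beta U},\qquad \rho_cY\le G.
\]
By the definition of $\rho$,
\begin{align*}
\rho\Phi&=(1-\alpha)\rho_0X+\alpha\Big[\Big(1-\frac\rho{\rho_c}\Big)\rho_rX+\frac\rho{\rho_c}\,\rho_cY\Big]\\
&\le(1-\alpha)\big(\sqrt J+\sqrt{\beta U}\big)^2+\alpha\big(\sqrt G+\sqrt{\beta U}\big)^2.
\end{align*}
Minkowski's inequality therefore gives
\begin{equation}\label{Plow}
\rho\Phi\le\big(\sqrt P+\sqrt{\beta U}\big)^2\le\frac P{1-\delta}+\frac{\beta U}\delta .
\end{equation}

Second, we derive a recursion for $\Phi$. For fixed $\by$, the Cauchy--Schwarz inequality and \eqref{norm} show that row steps contribute at most $(qG^R/d)^{1/2}\|\by\|$ to the mean of $|\xi\by^{(i)}|$. Also, $\|\bu\|^2-\|A\bv\|^2\le2\|\br\|\sqrt U-\|\br\|^2$. Hence \eqref{row} and \eqref{col} yield
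\begin{align}
\E_k\Delta X&\le-J+2\Big(\sqrt{qG^R/d}+\pi\|\br\|/F\Big)\sqrt U\le-J+2\sqrt{\beta JU},\nonumber\\
\E_k\Delta Y&\le-G^C+2\sqrt{\beta G^RY}+G^R/d,\nonumber\\
\E_k\Delta Z&\le2\sqrt{\beta G^RZ}+G^R/d.\label{Zrec}
\end{align}
Since $G^R\le J\le P$ and $1/d\le\delta$, we get from \eqref{Plow} that
\begin{align*}
\E_k\Delta\Phi&\le-(1-\delta)P+4\sqrt{\beta PU}\le-(1-2\delta)P+4\beta U/\delta\\
&\le-\delta G^R-(1-4\delta)\rho\Phi+5\beta U/\delta .
\end{align*}
Moreover $\beta\le\zeta\rho$, so \eqref{H2} gives $5\beta Y/\delta\le\delta\rho\Phi$. With a bar denoting full expectation,
\begin{equation}\label{Frec}
\bar\Phi_{k+1}+\delta\bar G^R_k\le(\sigma-\delta\rho)\bar\Phi_k+\frac{5\zeta\rho}\delta\bar Z_k,
\end{equation}
where $\sigma-\delta\rho=1-(1-5\delta)\rho\ge0$.

Third, let $B=25\zeta/\delta$, so that $5\zeta B/\delta=\delta\varepsilon_\star$. We prove by induction that
\begin{equation}\label{ind}
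\bar\Phi_k\le\sigma^k\Phi_0,\qquad\bar Z_k\le B\Phi_0\qquad(0\le k\le T).
\end{equation}
This holds for $k=0$ because $Z_0=0$. Suppose it holds up to some $k<T$. For $j\le k$ we have $\varepsilon_\star<\sigma^j$, so \eqref{Frec} gives
\begin{equation}\label{Fj}
\bar\Phi_{j+1}+\delta\bar G^R_j\le(\sigma-\delta\rho)\bar\Phi_j+\delta\rho\sigma^j\Phi_0 .
\end{equation}
Taking $j=k$ shows that $\bar\Phi_{k+1}\le\sigma^{k+1}\Phi_0$. Next multiply \eqref{Fj} by $\sigma^{-j/2}$ and sum over $j\le k$. The terms in $\bar\Phi$ telescope because $\sigma-\delta\rho\le\sigma^{1/2}$. Since $\sum_{j\ge0}\sigma^{j/2}\le2/(1-\sigma)\le4/\rho$, we obtain
\[
\sum_{j\le k}\sigma^{-j/2}\bar G^R_j\le\frac{1+4\delta}\delta\Phi_0\le\frac{4\Phi_0}{3\delta},\qquad
\sum_{j\le k}\sqrt{\bar G^R_j}\le\sqrt{\frac{16\Phi_0}{3\delta\rho}},
\]
the second bound by the Cauchy--Schwarz inequality. Summing \eqref{Zrec}, and using $\E(G_j^RZ_j)^{1/2}\le(\bar G^R_j\bar Z_j)^{1/2}$, we find
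\[
\bar Z_{k+1}\le2\sqrt{\zeta\rho B\Phi_0}\sqrt{\frac{16\Phi_0}{3\delta\rho}}+\frac{4\zeta\Phi_0}{3\delta}
=\Big(\frac{40}{\sqrt3}+\frac43\Big)\frac\zeta\delta\Phi_0\le B\Phi_0 .
\]
This completes the induction.

Fourth, suppose that \eqref{H1} also holds, and put $\chi=1-\kappa/D$. We have $W\le Z+2\Phi/\alpha$, and $\varepsilon_\star/\alpha\le B$ by \eqref{H2}. So \eqref{ind} gives $\bar W_T\le3B\Phi_0$, and Theorem \ref{slow} gives $\bar Z_k\le3B\chi^{k-T}\Phi_0$ for $k\ge T$. If $\bar\Phi_k\le\varepsilon_\star\chi^{k-T}\Phi_0$, as is true for $k=T$, then by \eqref{Frec}
\[
\bar\Phi_{k+1}\le\big(1-(1-8\delta)\rho\big)\varepsilon_\star\chi^{k-T}\Phi_0\le\varepsilon_\star\chi^{k+1-T}\Phi_0 .
\]
The last step uses $\kappa/D\le\beta\le\rho/3\le(1-8\delta)\rho$. Since $X\le\Phi$, we have proved our main result.

\begin{theorem}\label{fast}
Let $1\le s\le m+n$, $\bx_0\in\cR(A^H)$ and $0<\alpha\le1$, and assume \eqref{H2}. Define $\rho(\alpha)$, $\varepsilon_\star$ and $T$ by \eqref{rho} and \eqref{T}, and let $\Phi_0=\|\bx_0-\bx_\star\|^2+\alpha\|\bz_0-\bz_\star\|^2$. Then Algorithm \ref{alg} satisfies
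\[
\E\|\bx_k-\bx_\star\|^2\le\big(1-(1-6\delta)\rho(\alpha)\big)^k\,\Phi_0\qquad(0\le k\le T).
\]
If \eqref{H1} holds as well, then
\[
\E\|\bx_k-\bx_\star\|^2\le\varepsilon_\star\Big(1-\frac\kappa D\Big)^{k-T}\Phi_0\qquad(k\ge T).
\]
\end{theorem}

Scaling the data by $\tau$ makes $\zeta=O(\tau^{-2})$ and $\varepsilon_\star=O(\tau^{-4})$. So the condition on $\zeta$ can always be met, and the fast phase can be made to reach any accuracy. Let $\rho_r^\infty$ be defined like $\rho_r$, with $d_i$ in place of $1+d_i$ in \eqref{norm}.

\begin{corollary}\label{cor}
Fix any $A$, $\bb$ and $1\le s\le m+n$. For $0<\tol<1$, put $\tau=\tol^{-1/2}\ln(1/\tol)$, and apply Algorithm \ref{alg} to $(\tau A,\tau\bb)$ with $\bx_0={\bf 0}$ and $\bz_0=\tau\bb$. Let $k(\tol)$ be the first $k$ with $\E\|\bx_k-\bx_\star\|^2\le\tol\,\|\bx_\star\|^2$. Then
\begin{equation}\label{count}
\limsup_{\tol\to0}\frac{k(\tol)}{\ln(1/\tol)}\le\min\Big\{\frac F{\theta\lambda},\ \frac2{\rho_r^\infty}+\frac2{\rho_c}\Big\}.
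\end{equation}
\end{corollary}

\begin{proof}
The scaling leaves $\theta_r$, $\theta_c$, $\rho_c$ and $F/\lambda$ unchanged. As $\tau\to\infty$, $\rho_r$ tends to $\rho_r^\infty$, and $\rho_0$ increases to a limit of at least $\theta\lambda/F$. The function $\rho(\alpha)$ is linear fractional, so it lies between $\rho_0$ and $\rho(1)\ge\rho_0/2$. Hence $\zeta\le C\tau^{-2}$ for $\tau\ge1$, with $C$ independent of $\alpha$ and $\tau$.

Fix $\delta$, and take either $\alpha=5C/(\delta\tau)^2$ or $\alpha=1$. In both cases \eqref{H2} holds for large $\tau$, and $\Phi_0\le Q\|\bx_\star\|^2$ with $Q=1+\alpha\tau^2\|A\|^2$. Also, $\varepsilon_\star Q=O(\tau^{-2})=o(\tol)$. So for small $\tol$, the first $k$ with $\sigma^kQ\le\tol$ is at most $T$, and Theorem \ref{fast} gives
\[
k(\tol)\le1+\frac{\ln(Q/\tol)}{(1-6\delta)\rho(\alpha)}.
\]
In the first case $Q$ is bounded and $\alpha\to0$. In the second, $\ln(Q/\tol)=(2+o(1))\ln(1/\tol)$. Apply \eqref{rhob}, let $\tol\to0$, and then let $\delta\to0$.
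\end{proof}

\begin{remark}\rm
The scaling in Corollary \ref{cor} uses no information about $A$. By \eqref{old}, the first bound in \eqref{count} is smaller than $\gamma/\eta$ by a factor of at least $\theta(2-1/m)\max\{\lambda,2\}$, at whatever scale $\gamma/\eta$ is evaluated. For $\theta=1$ it equals the bound $F/\lambda$ of REK.

The second bound can be much smaller. Let $A_r$ and $A_c$ be $A$ with its rows, respectively its columns, normalized. Lemma \ref{samp}(i) with equal weights gives
\[
\rho_r^\infty\ge\frac{1-(1-q)^m}m\lambda_{\min}(A_r^HA_r),\qquad
\rho_c\ge\frac{1-(1-q)^n}n\lambda_{\min}(A_c^HA_c).
\]
That a greedy rule competes with several sampling distributions at once is known for consistent systems \cite{GMMN,Nutini}. For example, let $A$ have columns $(1,1,0,0)^T$ and $(0,0,M,M)^T$, and let $\bb=2\be_1$, so that $\bx_\star=(1,0)^T$. The right side of \eqref{count} is at most $22$ for all $M>0$ and all $s$. In contrast, REK started from zero keeps $\bx_k^{(1)}=0$ with probability at least $(1+M^{-2})^{-k}$. It therefore needs at least $M^2\ln(1/\tol)$ iterations.
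\end{remark}

\section{Sharpness and a divergent example}
We first show that the second phase in Theorem \ref{fast} is a property of the method.

\begin{theorem}\label{sharp}
Let $M\ge4$, $A=(M,M)^T$, $\bb=\bz_0=(1,-1)^T$, $\bx_0=1$ and $q=1$. Every run of Algorithm \ref{alg} satisfies
\[
\|\bx_k-\bx_\star\|^2\ge\frac1{4D^2}\Big(1-\frac2D\Big)^{2k}\qquad(k\ge2).
\]
\end{theorem}

\begin{proof}
Here $\bx_\star=0$, $\bz_\star=\bb$ and $D=2(1+M^2)\ge34$. Let $p_k=|\bu_k^{(1)}-\bu_k^{(2)}|$. The first step is a row step and gives $p_1=2M/D$. After every step one entry of $\br$ is zero, so the other has modulus $p_k$.

Let $k\ge1$. A column step gives $p_{k+1}=p_k$ and $M|\bv_{k+1}|=p_k/2$. A row step uses the row $i$ with nonzero residual and gives $p_{k+1}=(1-2/D)p_k$. It is selected only if $|\bu_k^{(1)}+\bu_k^{(2)}|^2/2\le2p_k^2/D$, and then
\[
M|\bv_{k+1}|=|\bu_{k+1}^{(i)}|\ge\Big(\frac12-\frac1{\sqrt D}-\frac2D\Big)p_k\ge\frac{p_k}4 .
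\]
In both cases $|\bv_{k+1}|\ge p_k/(4M)\ge(1-2/D)^{k-1}/(2D)$.
\end{proof}

In this example $\Phi_0=1$ and $\zeta=\Theta(1/D)$, and \eqref{H1} and \eqref{H2} hold for fixed $\alpha,\delta$ and large $M$. So the order $\zeta^2$ of $\varepsilon_\star$ cannot be improved, and $\kappa$ cannot be replaced by any constant larger than $4$.

Next we show that a large Frobenius norm is not enough for convergence. For $M\ge1$, put $L=64M^2$, $\ba=(2,1)^T$, ${\bf f}=(L,1-2L)^T$, and
\begin{equation}\label{ex}
A=\begin{pmatrix}\varepsilon\ba&\varepsilon{\bf f}&-\varepsilon{\bf f}\\0&M&M\\0&M&M\end{pmatrix}\in\mathbb R^{4\times3},\qquad
\bb=\begin{pmatrix}\ba\\1\\-1\end{pmatrix}.
\end{equation}
For $\varepsilon>0$ this matrix has full column rank and $F>4M^2$. The solution is $\bx_\star=(1/\varepsilon,0,0)^T$, with $\bz_\star=(0,0,1,-1)^T$.

\begin{theorem}\label{div}
For every $M\ge1$ and all sufficiently small $\varepsilon>0$, AGRAK applied to \eqref{ex} with $\bx_0={\bf 0}$ and $\bz_0=\bb$ satisfies
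\[
\limsup_{k\to\infty}\big(\E\|\bx_k-\bx_\star\|\big)^{1/k}>1.
\]
\end{theorem}

\begin{proof}
Constants in $O(\cdot)$ depend only on $M$. Index $5$ corresponds to the first column. As long as the selected indices lie in $\{1,2,5\}$, the last two entries of $\bu$, of $\by=A\bv$ and of $\br=\bu+\by$ stay zero, because the first two rows of $A$ are orthogonal to the last two. We regard these three vectors as elements of $\mathbb R^2$. Put
\[
\ell=-\ba^T\by/25,\qquad S=\ba\ba^T+2{\bf f}{\bf f}^T,\qquad\text{so that}\quad \ba^TS=(10+2L,\ 7-4L).
\]
A row step with $i\in\{1,2\}$ sets $\br^{(i)}$ to zero, changes $\by$ by $-\varepsilon^2\br^{(i)}S\be_i/(1+\varepsilon^2S_{ii})$, and changes the other entry of $\br$ by $O(\varepsilon^2|\br^{(i)}|)$. The column projection subtracts $(25\ell+\ba^T\br)\ba/5$ from $\bu$ and $\br$. The RK step after it does nothing if it draws row $3$ or $4$. With probability $\varepsilon^2S_{ii}/F$ it draws $i\in\{1,2\}$ and subtracts $\br^{(i)}S\be_i/S_{ii}$ from $\by$ and $\br$. We call this event a jump.

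Call a state regular if $\phi:=\ell-\sqrt\varepsilon\|\by\|>0$ and $\|\br\|\le\varepsilon\ell$. The initial state has $\by=-\ba$ and $\br={\bf 0}$, so it is regular for small $\varepsilon$. We follow the method from a regular state, normalized by homogeneity so that $\ell=1$. During the steps described below $\|\bu\|=O(\varepsilon^{-1/2})$, so $h_6,h_7=O(\varepsilon)$, while $h_3=h_4=0$.

First, suppose no jump occurs. Up to errors $O(\varepsilon)$, the next five steps are as follows, with values taken before each step:
\[
\begin{array}{c|c|ccc|c}
\text{step}&-\br^T&h_1&h_2&h_5&\text{selected index}\\\hline
1&(0,0)&0&0&125&5\\
2&(10,5)&100&25&0&1\\
3&(0,5)&0&25&80&5\\
4&(8,9)&64&81&0&2\\
5&(8,0)&64&0&81/5&1
\end{array}
\]
All maxima are strict, so these indices are the ones selected for small $\varepsilon$. The last two steps leave $\|\br\|=O(\varepsilon^2)$. The total change of $\by$ is $\varepsilon^2S(18,9)^T+O(\varepsilon^3)$.

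Second, suppose the first jump occurs in step 1 or step 3, with row $i$. Since $|\br^{(i)}|\le11$ and $|\ba^TS\be_i|\le S_{ii}$, it changes $\ell$ by at most $11/25$. Afterwards $\br^{(i)}=0$ and $\ba^T\bu=0$. So $\ba^T\br=-25\ell$, and the other entry of $\br$ has modulus between $6$ and $40$. All remaining scores are $O(\varepsilon)$. Hence the next step selects that other row and leaves $\|\br\|=O(\varepsilon^2)$.

In either case we call the steps just described a cycle. A cycle has at most five steps and ends with $\ell\ge1/2$ and $\|\br\|=O(\varepsilon^2)$. Its final state is therefore regular whenever $\phi>0$. Jumps have probability $O(\varepsilon^2)$, and the residuals at the two possible jump times add up to $-(18,14)^T+O(\varepsilon)$. Thus, over one cycle,
\[
\E\Delta\by=\varepsilon^2S\Big[\binom{18}{9}+\frac1F\binom{18}{14}\Big]+O(\varepsilon^3),\qquad\E\|\Delta\by\|=O(\varepsilon^2).
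\]
Since $F=4M^2+O(\varepsilon^2)$ and $L=64M^2$,
\[
\E\Delta\ell=\frac{\varepsilon^2}{25}\Big[\frac{20L-278}{4M^2}-243\Big]+O(\varepsilon^3)\ge0.3\,\varepsilon^2-O(\varepsilon^3).
\]
Undoing the normalization, we get $\E\Delta\phi\ge\varepsilon^2\ell/4\ge\varepsilon^2\phi/4$ for small $\varepsilon$, uniformly over regular states.

Let $\phi_j$ be the value of $\phi$ after $j$ cycles if all of them ended in regular states, and let $\phi_j=0$ otherwise. Replacing a nonpositive value by zero can only increase the mean, so $\E\phi_j\ge(1+\varepsilon^2/4)^j\phi_0$ with $\phi_0>0$. On the other hand, $\phi_j\le\|A\|\sum_{k\le5j}\|\bx_k-\bx_\star\|$. So the limit superior in the theorem is at least $(1+\varepsilon^2/4)^{1/5}$.
\end{proof}

\begin{remark}\rm
The hypothesis in \cite{LW} asks that the omitted term be small relative to the retained ones. Their ratio is always at most $1/F$, which is arbitrarily small in \eqref{ex}. So the convergence of AGRAK asserted there fails under that hypothesis. So does the assertion that AGRAK is faster than GRAK, since GRAK converges on every system \cite{GRAK}. By Remark \ref{rem1}, multiplying the whole system \eqref{ex} by a large constant restores convergence.
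\end{remark}

\section{Concluding Remarks}
The behavior of the semi-randomized augmented Kaczmarz method is governed by the component of $\bz_k-\bz_\star$ outside $\cR(A)$. On suitably scaled data this component stays small. The error then decays at a rate set by the conditioning of $A$, or of its equilibrated versions, down to a level of order $\zeta^2$. After that, the guaranteed gain per step is of order $1/(\|A\|_F^2+m)$, and this order is attained. A large Frobenius norm alone does not even ensure convergence.

Our bounds count iterations in exact arithmetic, and each iteration evaluates $s$ scores. We do not compare with block, momentum or preconditioned solvers. Two questions remain open. One is the best constant in the slow phase of AGRAK at large scale, which lies between $1$ and $4$. The other is whether, for samples too small to satisfy \eqref{H1}, the iteration keeps converging after the fast phase.

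\end{document}
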